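# An Elementary Proof of the Goemans–Williamson Guarantees for Maximum Cut, 2-Satisfiability and Directed Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that, for nonnegative rational weights, MAX CUT and MAX 2SAT have randomized .87856-approximation algorithms and MAX DICUT has a randomized .79607-approximation algorithm. The proof keeps the hyperplane rounding of Goemans and Williamson but quotes no theorem on semidefinite programming. The vectors to be rounded are read off the inverse of a matrix whose diagonal is adjusted in steps of a fixed size, and one determinant identity bounds the number of steps. For MAX DICUT, one algebraic identity replaces a five-case minimization in three variables. The algorithm runs in polynomial time but is not designed for speed.

## 1. Introduction

In the maximum cut problem (MAX CUT), one is given a graph with nonnegative edge weights and must split its vertices into two parts so that the weight of the edges between the parts is as large as possible. In MAX DICUT the graph is directed, and only arcs from the first part to the second count. In MAX 2SAT one seeks a truth assignment that maximizes the weight of the satisfied clauses, each clause having at most two literals. A *randomized $\rho$-approximation algorithm* runs in polynomial time and returns a solution whose expected value is at least $\rho$ times the optimum. Let

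$$
\alpha=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta},
\qquad
\beta=\min_{0\le\theta<\arccos(-1/3)}\frac2\pi\,\frac{2\pi-3\theta}{1+3\cos\theta}.
$$

Goemans and Williamson [1995] proved the following theorem, with $\alpha-\epsilon$ and $\beta-\epsilon$, for any $\epsilon>0$, in place of $\alpha$ and $\beta$.

**THEOREM 1.1.** *For nonnegative rational weights, MAX CUT and MAX 2SAT have randomized $\alpha$-approximation algorithms, and MAX DICUT has a randomized $\beta$-approximation algorithm. Moreover, $\alpha>.87856$ and $\beta>.79607$.*

Their proof replaces the $\pm1$ variables by unit vectors, finds nearly optimal vectors, and cuts them with a random hyperplane. The analysis of the hyperplane for two vectors takes a few lines, and we keep it. We simplify the two places where more work is needed.

The first is finding the vectors. The original proof, like the usual expositions (for example, Bandeira et al. [2026]), imports this step from the theory of ellipsoid or interior-point methods. Special-purpose methods are due to Klein and Lu [1996], Arora and Kale [2007], Lee and Padmanabhan [2019], and Cai and Lindsey [2025]; see also the textbook treatment by Gärtner and Matoušek [2012]. These methods aim at speed. They need approximate eigenvectors or matrix exponentials, together with a convergence analysis of a first-order method. We use a one-line loop in exact rational arithmetic. Its whole analysis, including the size of the numbers, is the proof of Theorem 3.1, which uses only the cofactor formula and basic facts about positive definite matrices.

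The second is the three-vector inequality behind the constant $\beta$ [Goemans and Williamson 1995, Lemma 7.3.2]. Its original proof describes the feasible triples of angles and examines four kinds of boundary point, one of which needs a separate numerical inequality. It then treats the interior by gradient and Hessian conditions. De and Mossel [2012] later gave a similar analysis for MAX-3-EQUAL. We observe that the inequality is immediate when all three angles lie in the range that defines $\beta$, and that otherwise a single identity gives the better constant $4/5$.

Several of our ingredients have earlier sources. Our potential function is the standard logarithmic barrier for the dual program, whose value is the eigenvalue bound of Delorme and Poljak [1993]. The closest algorithms are those of Dong [2014] and Buchheim et al. [2016], who optimize such barriers one coordinate at a time by exact line search. A related iteration is used in Gaussian covariance selection [Speed and Kiiveri 1986]. Our way of counting steps follows the pattern familiar from matrix scaling [Linial et al. 2000]. What we add is the fixed step, which yields a polynomial bound on both the number of steps and the size of the numbers in a few lines. We remove the $\epsilon$ only to make sure that our cruder method loses nothing in the performance guarantee. For MAX CUT, lower-order gains over $\alpha$ are already known by more elaborate arguments [Feige et al. 2002; Buhai et al. 2026].

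Section 2 states the algorithm, and Section 3 analyzes it. Section 4 treats MAX 2SAT and MAX DICUT, and Section 5 notes the limits of the approach.

## 2. The Algorithm for MAX CUT

Let $y_1,\dots,y_n$ be variables with values in $\{-1,1\}$, and call $y_i$ and $-y_i$ *literals*. A *constraint* $C=(\ell_1,\ell_2)$ is a pair of literals, not necessarily distinct, and it is satisfied when they are equal. Its indicator is $q_C(y)=(1+\ell_1\ell_2)/2$. Given $m$ constraints with nonnegative rational weights $w_C$, consider the program

$$
(Q_2)\qquad \text{Maximize } f(y)=\sum_C w_C\,q_C(y)\quad\text{subject to } y\in\{-1,1\}^n,
$$

and denote its optimum by $Z^*$. MAX CUT is the case with one constraint $(y_i,-y_j)$ for each edge $ij$. We may assume that some constraint of positive weight is satisfiable, since otherwise $f=0$.

For unit vectors $v_1,\dots,v_n\in\mathbb R^n$, define $q_C(v)$ and $f(v)$ by replacing $\pm y_i$ with $\pm v_i$ and products with inner products. Let $Z_P^*$ be the maximum of $f(v)$. Taking all the vectors on one line shows that $Z_P^*\ge Z^*$. Collecting terms, write

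$$
f(v)=f_0\Bigl(1+\sum_{i,j}A_{ij}\,v_i\cdot v_j\Bigr), \tag{1}
$$

where $A$ is symmetric with zero diagonal and $f_0>0$ is the mean of $f(y)$ over $\{-1,1\}^n$. For $i\ne j$, the mean of $f(y)y_iy_j$ is $2f_0A_{ij}$. Since $f(y)\ge0$, it follows that $|A_{ij}|\le1/2$.

The *basic algorithm* has a parameter $\delta$, the reciprocal of an integer that is at least 6.

1. Set $M=(n/\delta)(nI-A)$.
2. While $X=M^{-1}$ has a diagonal entry with $|X_{ii}-1|>3\delta$, choose one and add $\delta\operatorname{sgn}(X_{ii}-1)$ to $M_{ii}$.
3. Let $Y$ be $X/(1+3\delta)$ with its diagonal entries reset to 1. By Cholesky decomposition, find vectors with $v_i\cdot v_j=Y_{ij}$.
4. Draw a standard Gaussian vector $r\in\mathbb R^n$ and return $y_i=\operatorname{sgn}(v_i\cdot r)$.

To *enforce* a satisfiable constraint $C$, eliminate all but one of its variables by the substitution that makes all its literals identical. The result is an instance of the same kind. Its assignments correspond, with the same values, to the original assignments that satisfy $C$.

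The *full algorithm* enforces each satisfiable constraint separately, runs the basic algorithm with $\delta=1/(60m)$ on each resulting instance, and returns the best assignment found. For the guarantee .87856, or $\alpha-\epsilon$ with $\epsilon$ fixed, one run of the basic algorithm with a small constant $\delta$ is enough.

## 3. Analysis of the Algorithm

### 3.1. Finding the Vectors

**THEOREM 3.1.** *Step 2 stops after at most $(n/\delta)^3$ iterations, in time polynomial in the input size and $1/\delta$. Step 3 produces unit vectors with $f(v)\ge(1-6\delta)Z_P^*$.*

PROOF. For positive definite $M$, let

$$
\Phi(M)=\operatorname{tr}M-\ln\det M .
$$

This is the sum of $\lambda-\ln\lambda$ over the eigenvalues of $M$, so it is positive. Since $|A_{ij}|\le1/2$, the eigenvalues of the initial matrix are at least $n^2/(2\delta)\ge1$. Hence, initially, $M$ is positive definite and $\Phi\le\operatorname{tr}M=n^3/\delta$.

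By the cofactor formula for $X_{ii}$, adding $t$ to $M_{ii}$ multiplies $\det M$ by $1+tX_{ii}$. In Step 2 we have $t=\pm\delta$ and $t(X_{ii}-1)>3\delta^2$, so

$$
1+tX_{ii}>1+t+3\delta^2\ge e^{t+\delta^2}.
$$

The last inequality is $e^s\le1+s+s^2$ for $s=t+\delta^2$, which satisfies $s^2\le2\delta^2\le1$. The determinant is affine in $M_{ii}$ and positive at both ends of the move. Thus no eigenvalue passes through zero, and $M$ stays positive definite. The trace changes by $t$, so $\Phi$ falls by at least $\delta^2$. This bounds the number of iterations.

Each entry of $M$ is always its initial value plus an integer multiple of $\delta$, the integer being at most $(n/\delta)^3$ in absolute value. Every inverse can therefore be computed exactly in polynomial time by Gaussian elimination.

Now consider the final $M$ and $X$. Since $X_{ii}\le1+3\delta$, Step 3 adds a nonnegative diagonal matrix to a positive definite one. So $Y$ is positive definite, and the unit vectors $v_i$ exist.

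Let $T=(\delta/n)\operatorname{tr}M>0$, and recall that $M_{ij}=-(n/\delta)A_{ij}$ for $i\ne j$. Any unit vectors $u_i$ satisfy $\sum M_{ij}\,u_i\cdot u_j\ge0$, that is, $\sum A_{ij}\,u_i\cdot u_j\le T$. By (1),

$$
Z_P^*\le f_0(1+T).
$$

On the other hand, $\operatorname{tr}(MX)=n$ gives

$$
\sum_{i,j}A_{ij}X_{ij}=\frac\delta n\sum_iM_{ii}X_{ii}-\delta\ge(1-3\delta)T-\delta .
$$

As $A$ has zero diagonal, we conclude that

$$
\frac{f(v)}{f_0}\ge1+\frac{(1-3\delta)T-\delta}{1+3\delta}
\ge\frac{1-3\delta}{1+3\delta}\,(1+T)\ge(1-6\delta)\frac{Z_P^*}{f_0}.\qquad\square
$$

### 3.2. Rounding

The results of this subsection are due to Goemans and Williamson. We include proofs for completeness.

**THEOREM 3.2.** *For any unit vectors $v_1,\dots,v_n$, Step 4 satisfies each constraint $C$ with probability at least $\alpha\,q_C(v)$. In particular, $E[f(y)]\ge\alpha f(v)$.*

Say that $r$ *separates* two vectors if their inner products with $r$ have different signs.

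**LEMMA 3.3.** *Two unit vectors at angle $\theta$ are separated with probability $\theta/\pi$.*

PROOF. The hyperplane orthogonal to $r$ meets a plane containing the two vectors in a uniformly random line through the origin. The lines passing between the vectors fill an angle $\theta$ out of a total of $\pi$. $\square$

PROOF OF THEOREM 3.2. Let $u_1,u_2$ be the vectors of the literals of $C$, and let $\theta$ be the angle between $u_1$ and $-u_2$. The constraint is satisfied when $r$ separates $u_1$ from $-u_2$. This has probability $\theta/\pi\ge\alpha(1-\cos\theta)/2=\alpha\,q_C(v)$. $\square$

**LEMMA 3.4.** $.87856<\alpha\le8/9$.

PROOF. For the upper bound, take $\theta=2\pi/3$. For the lower bound, let $\kappa=1.38004$. The derivative of $\theta-\kappa(1-\cos\theta)$ is $1-\kappa\sin\theta$, so its minimum on $[0,\pi]$ is attained at $0$ or at $\pi-\arcsin(1/\kappa)$. The values there are $0$ and

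$$
\pi-\arcsin(1/\kappa)-\kappa-\sqrt{\kappa^2-1}>10^{-5}.
$$

Hence $\alpha\ge2\kappa/\pi>.87856$. $\square$

### 3.3. The Performance Guarantee

By Theorems 3.1 and 3.2, the basic algorithm has expected value at least $\alpha(1-6\delta)Z_P^*$. Enforcing the right constraint makes up for the factor $1-6\delta$.

**THEOREM 3.5.** *The full algorithm is a randomized $\alpha$-approximation algorithm for $(Q_2)$, and hence for MAX CUT.*

PROOF. Let $C$ be the heaviest constraint satisfied by a fixed optimal assignment. Then $w_C\ge Z^*/m$, and enforcing $C$ leaves the optimum unchanged. In the run that enforces $C$, we have $q_C(v)=1$, and $C$ is satisfied with probability 1. Apply Theorem 3.2 to the other constraints. The expected value of this run is then at least

$$
\alpha f(v)+(1-\alpha)w_C
\ge\Bigl(\alpha-\frac{\alpha}{10m}+\frac{1-\alpha}{m}\Bigr)Z^*
\ge\Bigl(\alpha+\frac1{45m}\Bigr)Z^*,
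$$

by Theorem 3.1 and $\alpha\le8/9$. There are at most $m$ runs, each with $1/\delta=60m$.

The surplus $Z^*/(45m)$ pays for finite precision. Gaussian elimination gives $Y=LDL^{\mathsf T}$, with $L$ and $D$ rational and $D$ diagonal. So only $D^{1/2}$ and $r$ need to be approximated. In time polynomial in the input size and $\log(1/\eta)$, we obtain all the numbers $v_i\cdot r$ to within $\eta$, except with probability $\eta$. Each of them is standard normal, and so lies in $[-\eta,\eta]$ with probability at most $\eta$. The output of the run therefore changes with probability at most $(n+1)\eta$, and $\eta=1/(45m(n+1))$ suffices. $\square$

## 4. Generalizations

The two encodings in this section are those of Goemans and Williamson. Each uses one extra variable $y_0$.

### 4.1. MAX 2SAT

Call a literal true when it equals $y_0$. Replace a clause $\ell\vee\ell'$ of weight $w$ by the constraints $(y_0,\ell)$, $(y_0,\ell')$ and $(\ell,-\ell')$, each of weight $w/2$. For a unit clause, take $\ell'=\ell$. Exactly two of these constraints hold if the clause is true, and none holds if it is false. Thus Theorem 3.5 applies to MAX 2SAT.

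### 4.2. MAX DICUT

Let $(Q_3)$ be defined like $(Q_2)$, except that a constraint is a triple of literals, satisfied when all three are equal. Its indicator is

$$
q_C(y)=\tfrac14(1+\ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3).
$$

This is the program that Goemans and Williamson call $(Q'')$. MAX DICUT is the case with one constraint $(y_0,y_i,-y_j)$ for each arc $(i,j)$, the first part of the cut being $\{i:y_i=y_0\}$.

**THEOREM 4.1.** *The full algorithm is a randomized $\beta$-approximation algorithm for $(Q_3)$, and hence for MAX DICUT.*

The objective function again has the form (1) and is nonnegative on $\{-1,1\}^n$, so Theorem 3.1 holds unchanged. The proof of Theorem 3.5 used only two facts about $\alpha$: the bound $\alpha\le8/9$ and Theorem 3.2. The next two lemmas supply these facts for $\beta$, and so prove Theorem 4.1.

**LEMMA 4.2.** $.79607<\beta\le4/5$.

**LEMMA 4.3.** *Let three unit vectors have pairwise angles $a,b,c$, and let $p$ be the probability that $r$ separates no two of them. Then*

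$$
p\ge\frac\beta4\,(1+\cos a+\cos b+\cos c).
$$

Write $\theta_0=\arccos(-1/3)$.

PROOF OF LEMMA 4.2. For the upper bound, take $\theta=\pi/3$. For the lower bound, let $\kappa=1.250464$. The derivative of $2\pi-3\theta-\kappa(1+3\cos\theta)$ is $3(\kappa\sin\theta-1)$, so its minimum on $[0,\theta_0]$ is attained at $\arcsin(1/\kappa)$. The value there is

$$
2\pi-3\arcsin(1/\kappa)-\kappa-3\sqrt{\kappa^2-1}>10^{-7}.
$$

Hence $\beta\ge2\kappa/\pi>.79607$. $\square$

PROOF OF LEMMA 4.3. The number of separated pairs is always 0 or 2. Taking expectations with Lemma 3.3 gives the formula of Goemans and Williamson,

$$
2\pi p=2\pi-a-b-c .
$$

Also, whenever one pair is separated, so is another. Hence each angle is at most the sum of the other two. Let $s=1+\cos a+\cos b+\cos c$.

Suppose that $a,b,c<\theta_0$. By the definition of $\beta$, each of them satisfies $2\pi-3\theta\ge(\pi\beta/2)(1+3\cos\theta)$. The average of these three inequalities is $2\pi p\ge(\pi\beta/2)s$, which is the claim.

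Otherwise we may assume that $c\ge\theta_0$. Put

$$
\lambda=\cos\frac{a+b}2,\qquad \mu=\cos\frac c2,\qquad \nu=\cos\frac{a-b}2 .
$$

Then $0\le\mu\le1/\sqrt3$. Since $|a-b|\le c\le a+b$, we have $\lambda\le\mu\le\nu$. Moreover,

$$
\lambda+\mu=\cos\frac c2-\cos\Bigl(\frac c2+\pi p\Bigr)\le\pi p .
$$

Therefore

$$
s=2\lambda\nu+2\mu^2=(\lambda+\mu)(\mu+\nu)-(\mu-\lambda)(\nu-\mu)
\le\pi p\Bigl(1+\frac1{\sqrt3}\Bigr)\le5p .
$$

As $\beta\le4/5$, this gives $\beta s/4\le p$. $\square$

The proof of Theorem 1.1 is now complete.

## 5. Concluding Remarks

The price of the short analysis is speed: our bound for the full algorithm is $O(n^3m^4)$ matrix inversions. The guarantees $\alpha$ and $\beta$ relative to the optimum $Z^*$ involve no accuracy parameter. To approximate the value $Z_P^*$ of the relaxation itself within a factor $1-\epsilon$, however, our bound is polynomial in $1/\epsilon$, whereas that of interior-point methods is polynomial in $\log(1/\epsilon)$.

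Goemans and Williamson also apply their method to MAX SAT with clauses of any length, obtaining a guarantee of .7584. That application adds further constraints to the relaxation, and we have not treated it. It would be interesting to know whether an equally short argument handles such constraints.
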